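\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\To}{\rightrightarrows}
\newcommand{\ic}{{}^{ic}}
\newcommand{\wG}{\widetilde G}
\newcommand{\wD}{\widetilde D}
\newcommand{\covM}{\operatorname{cov}(\mathcal M)}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
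\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily On Z\u{a}linescu's problem for operators of type (D):\\
separable spaces and spaces with Asplund dual}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Yao proved that
$\ic[\conv(\gra A-\gra(-B))]=\ic[\dom F_1-\dom\widehat{F_2}]$
for maximal monotone operators $A,B$ with representatives $F_1,F_2$ on a
reflexive space $X$. For operators of type (D), we prove this equality whenever
$X^*$ is Asplund, and also whenever $X$ is separable and the left side is
nonempty. The space $X^*$ is Asplund exactly when $\gra A-\gra(-B)$ is residual
in the right side for all such operators. The separable result fails for a space
of density continuum, and its validity for all spaces of density $\aleph_1$ is
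independent of ZFC.
\end{abstract}

\section{Introduction}

In this note $X$ is a real Banach space, not necessarily reflexive, with closed
unit ball $\BB_X$ and density character $\dens X$. We regard $X$ as a subspace of
$X^{**}$ and write $\scal{\cdot}{\cdot}$ for every duality pairing, with the
arguments in either order. Unless stated otherwise, products carry the Euclidean
product norm and topological terms refer to the norm.

Let $A\colon X\To X^*$ be maximal monotone, with graph $\gra A$ and range
$\ran A$. Its \emph{Fitzpatrick function} \cite{Fitz88} is
\[
F_A(x,x^*):=\scal{x}{x^*}-\inf_{(a,a^*)\in\gra A}\scal{a-x}{a^*-x^*},
\]
and its \emph{Gossez extension} $\widetilde A\colon X^{**}\To X^*$ has graph
\[
\gra\widetilde A:=\menge{(x^{**},x^*)}{\scal{a-x^{**}}{a^*-x^*}\geq0
\text{ for all }(a,a^*)\in\gra A}.
\]
The operator $A$ is of \emph{type (D)} if each point of $\gra\widetilde A$ is the
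weak$^*\times$norm limit of a bounded net in $\gra A$ (see \cite{Gos71,MS10}).
A \emph{representative} of $A$ is a lower semicontinuous convex function
$F\colon X\times X^*\to\RX$ such that
\[
F\geq\scal{\cdot}{\cdot}\text{ on }X\times X^*,\qquad
F^*\geq\scal{\cdot}{\cdot}\text{ on }X^*\times X^{**},\qquad
\gra A=\{F=\scal{\cdot}{\cdot}\}.
\]
For reflexive $X$ this is the notion used in \cite{Yao}. The operators that have
a representative are precisely those of type (D), by Fact~\ref{f:NI}. They
include all maximal monotone operators on reflexive spaces. They also include the
subdifferential of any proper lower semicontinuous convex function $g$, which has
the representative $(x,x^*)\mapsto g(x)+g^*(x^*)$. We put
$\widehat F(x,x^*):=F(x,-x^*)$.

For a subset $S$ of a Banach space, $\conv_\sigma S$ consists of the sums
$\sum_n\lambda_ns_n$, where $(s_n)$ is a bounded sequence in $S$,
$\lambda_n\geq0$ and $\sum_n\lambda_n=1$. If the affine hull $\aff S$ is closed,
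we let
\[
\ic S:=\menge{a\in S}{\forall b\in\aff S\ \ \exists\delta>0\ \
\forall t\in[0,\delta]\colon\ a+t(b-a)\in S};
\]
otherwise $\ic S:=\varnothing$. Given operators $A,B$ with representatives
$F_1,F_2$, we abbreviate
\[
G:=\gra A-\gra(-B),\qquad C:=\conv G,\qquad D:=\dom F_1-\dom\widehat{F_2}.
\]

For reflexive $X$, Z\u{a}linescu \cite{Zali} showed that $\ic G=\ic C$, and that
this set is $\ic D$ if $\ic D\neq\varnothing$. He asked whether
$\ic C\neq\varnothing$ forces $\ic D\neq\varnothing$ when $F_1=F_A$ and
$F_2=F_B$. Yao \cite[Theorem~2.7]{Yao} settled the question by proving, for all
representatives, that
\begin{equation}\label{e:Yao}
\ic C\neq\varnothing\quad\Rightarrow\quad\ic C=\ic D .
\end{equation}
He deduced that $\ic G=\ic C=\ic D$ in every case \cite[Theorem~2.8]{Yao}.

A simple choice of operators shows what can be expected without reflexivity.
With the representatives of subdifferentials described above,
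\begin{equation}\label{e:test}
A=\partial g,\quad B=0\qquad\Rightarrow\qquad
G=X\times\ran\partial g,\quad D=X\times\dom g^*.
\end{equation}
If $g$ is the indicator function of $\BB_X$, then $D=X\times X^*$ and
$\ran\partial g$ is the set of norm attaining functionals. By James' theorem,
$\ic G=\ic D$ therefore fails in every nonreflexive space. For $X=c_0$ the norm
attaining functionals form the space $c_{00}$ of finitely supported sequences, so
that $\ic C=\varnothing\neq\ic D$.

We obtain the following results for operators $A,B$ of type (D).
\begin{itemize}
\item In every Banach space, $\ic D$ does not depend on the representatives.
Yao's equalities hold if $G$ is formed with the Gossez extensions and $C$ with
convex series (Theorem~\ref{t:all}).
\item If $X^*$ is an Asplund space, then $\ic C=\ic D$, the set $G$ is residual
in $\ic D$, and each point of $\ic D$ is the midpoint of two points of $G$.
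Conversely, if $G$ is residual in $\ic D$ for all $A,B$, then $X^*$ is Asplund
(Theorem~\ref{t:asp}).
\item The implication \eqref{e:Yao} holds in every separable Banach space. It
fails in $c_0\times\ell^2(\mathfrak c)$, where $\mathfrak c=2^{\aleph_0}$, and
its validity for all spaces of density $\aleph_1$ is independent of ZFC
(Corollary~\ref{c:dens}). This follows from an exact criterion for each density
(Theorem~\ref{t:dens}).
\end{itemize}

The closest earlier work in nonreflexive spaces is that of Rocco and
Mart\'{\i}nez-Legaz \cite{RML}, who proved surjectivity theorems for pairs of
operators of type (D) by passing to the bidual. We rely on the theory of
representatives due to Marques Alves and Svaiter \cite{MS08,MS10}; see also
Voisei and Z\u{a}linescu \cite{VZ}. For one convex function and ordinary
interiors, the connection between generic attainment and the Radon--Nikod\'ym
property is classical \cite{Collier,Bourgin}, and its consequence for the span of
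the norm attaining functionals appears in \cite{BG}. In our setting $\aff D$ can
be a proper affine subspace of $X\times X^*$ that is not a product.
Lemma~\ref{l:key} deals with this difficulty.

\section{Main results}

\begin{fact}[Marques Alves and Svaiter]\label{f:NI}
\emph{(See \cite[Theorem~4.4]{MS10}.)}
A maximal monotone operator $A\colon X\To X^*$ has a representative if and only
if it is of type (D). In that case $F_A$ is a representative, and
\[
\inf_{(a,a^*)\in\gra A}\scal{a-x^{**}}{a^*-x^*}\leq0
\qquad\text{for all }(x^{**},x^*)\in X^{**}\times X^*.
\]
\end{fact}

\begin{fact}[Marques Alves and Svaiter]\label{f:BR}
\emph{(See \cite[Theorem~3.4]{MS08}.)}
Let $E$ be a Banach space, and let $h\colon E\times E^*\to\RX$ be proper, lower
semicontinuous and convex, with $h\geq\scal{\cdot}{\cdot}$ on $E\times E^*$ and
$h^*\geq\scal{\cdot}{\cdot}$ on $E^*\times E^{**}$. If
$h(e,e^*)<\scal{e}{e^*}+\varepsilon$, then there is $(u,u^*)$ with
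$h(u,u^*)=\scal{u}{u^*}$, $\|u-e\|<\sqrt\varepsilon$ and
$\|u^*-e^*\|<\sqrt\varepsilon$.
\end{fact}

From now on $A,B\colon X\To X^*$ are maximal monotone of type (D), with
representatives $F_1,F_2$. We set
\[
Z:=X\times X^*,\qquad Z':=X^*\times X\subseteq Z^*,\qquad
Z^\sharp:=X^{**}\times X^*\subseteq Z^{**}.
\]
Restriction to $Z'$ identifies $Z^\sharp$ with $(Z')^*$. Besides $G$, $C$ and
$D$, we consider
\[
C_\sigma:=\conv_\sigma\gra A-\conv_\sigma\gra(-B),\qquad
\wG:=\big(\gra\widetilde A-\gra(-\widetilde B)\big)\cap Z.
\]
The set $G$ is the projection to $Z$ of
\[
M:=\menge{\big((a-b,a^*+b^*),(a^*,b)\big)}{(a,a^*)\in\gra A,\ (b,b^*)\in\gra B}
\subseteq Z\times Z'.
\]
For $\xi=(x^{**},x^*)\in Z^\sharp$ and $\omega=(y^*,y^{**})\in Z^*$, define
$m(\xi,\omega):=\inf_{(w,w')\in M}\scal{w-\xi}{w'-\omega}$. Expanding the pairing
gives
\begin{equation}\label{e:split}
\begin{split}
m(\xi,\omega)={}&\inf_{(a,a^*)\in\gra A}\scal{a-x^{**}-y^{**}}{a^*-y^*}\\
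&+\inf_{(b,b^*)\in\gra B}\scal{b-y^{**}}{b^*-x^*+y^*}.
\end{split}
\end{equation}
Both infima are nonpositive by Fact~\ref{f:NI}. Hence
\begin{equation}\label{e:NI}
m\leq0\quad\text{on }Z^\sharp\times Z^*,
\end{equation}
and $m$ vanishes only where both infima do. Consequently, for $z\in Z$ and
$z'\in Z'$,
\begin{equation}\label{e:zero}
(z,z')\in M\ \Leftrightarrow\ m(z,z')=0,\qquad\quad
z\in\wG\ \Leftrightarrow\ \exists\,\omega\in Z^*\colon\ m(z,\omega)=0 .
\end{equation}
Finally, let
\[
\Phi(z,\omega):=\scal{z}{\omega}-m(z,\omega)
=\sup_{(w,w')\in M}\big(\scal{z}{w'}+\scal{w}{\omega}-\scal{w}{w'}\big),
\qquad(z,\omega)\in Z\times Z^*.
\]
This function is convex and norm$\times$weak$^*$ lower semicontinuous. The
projection of $\dom\Phi$ to $Z$ is a convex set, which we denote by $\wD$.

Part (i) of our first lemma is a variant for two operators of the known results
on the closure of the range of an operator of type (D); see \cite{Gos71,VZ}.

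\begin{lemma}\label{l:incl}
The following hold.
\begin{enumerate}
\item[\rm(i)] $G\subseteq C\subseteq C_\sigma\subseteq D\subseteq\wD\subseteq
\overline G$ and $G\subseteq\wG\subseteq\wD$.
\item[\rm(ii)] If $G\subseteq S\subseteq\wD$ and $\ic S\neq\varnothing$, then
$\aff S=\aff\wD$ and $\ic S\subseteq\ic\wD$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): A representative is convex, lower semicontinuous, and bounded on bounded
subsets of the graph. Thus $C_\sigma\subseteq D$. Since $F_A\leq F_1$ and
$F_B\leq F_2$ by \cite[Theorem~3.10]{Fitz88}, formula \eqref{e:split} gives
$D\subseteq\wD$. In view of \eqref{e:zero}, only $\wD\subseteq\overline G$ still
needs proof.

We begin with $D\subseteq\overline G$. Let $(a,a^*)\in\dom F_1$ and
$(b,b^*)\in\dom F_2$, and fix
\[
\varepsilon>F_1(a,a^*)+F_2(b,b^*)-\scal{a}{a^*}-\scal{b}{b^*}.
\]
For $t>0$, give $E:=X\times X$ the equivalent norm $t\|x-y\|+t^{-1}\|y\|$. Since
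$\scal{x}{x^*}+\scal{y}{y^*}=\scal{x-y}{x^*}+\scal{y}{x^*+y^*}$, the dual norm is
$\max\{t^{-1}\|x^*\|,\,t\|x^*+y^*\|\}$. Apply Fact~\ref{f:BR} to
$h((x,y),(x^*,y^*)):=F_1(x,x^*)+F_2(y,y^*)$. We obtain a point of $G$ each of
whose two coordinates is within $\sqrt\varepsilon/t$ of the corresponding
coordinate of $(a-b,a^*+b^*)$. Letting $t\to\infty$ proves
$D\subseteq\overline G$. In particular, $\overline G=\overline D$ is convex.

Now let $z\in Z\setminus\overline G$. There is $\nu\in Z^*$ with
$\scal{z-w}{\nu}\geq1$ for all $w\in G$. By \eqref{e:NI},
\[
0\geq m(z,\omega+t\nu)\geq m(z,\omega)+t\qquad(\omega\in Z^*,\ t>0).
\]
Thus $m(z,\omega)=-\infty$ for all $\omega$, that is, $z\notin\wD$.

(ii): The set $\aff S$ is closed and contains $G$, so it contains $\wD$ by (i).
Both assertions follow.
\end{proof}

\begin{lemma}\label{l:key}
Suppose that $0\in\ic\wD$. Let $W:=\spa\wD$, and let $R\colon Z^*\to W^*$ be the
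restriction map. Then:
\begin{enumerate}
\item[\rm(i)] $R(Z')$ is norm closed in $W^*$.
\item[\rm(ii)] There are $\delta,K>0$ such that
$U:=\menge{z\in W}{\|z\|<\delta}$ lies in $\wD$, the set $G\cap U$ is dense in
$U$, and for each $w\in G\cap U$ there is $w'\in K\BB_{Z'}$ with $(w,w')\in M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The subspace $W$ is closed and contains $G$. Hence
\begin{equation}\label{e:shift}
m(\xi,\omega+\nu)=m(\xi,\omega)+\scal{\xi}{\nu}
\qquad(\xi\in Z^\sharp,\ \omega\in Z^*,\ \nu\in W^\perp).
\end{equation}
The convex sets
\[
D_n:=\menge{z\in W}{\Phi(z,\omega)\leq n\text{ for some }\omega\in n\BB_{Z^*}}
\]
are closed, by weak$^*$ compactness. They increase to $\wD$, which is absorbing
in $W$. Thus $W=\bigcup_{n,k}k(D_n\cap-D_n)$, and Baire's theorem provides $n$
and $\delta>0$ with
\begin{equation}\label{e:ball}
2\delta\BB_W\subseteq D_n.
\end{equation}

(i): Identify $W^{**}$ with $W^{\perp\perp}\subseteq Z^{**}$. The adjoint of
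$R|_{Z'}$ sends $\zeta\in W^{\perp\perp}$ to the element $\xi\in Z^\sharp$ that
agrees with $\zeta$ on $Z'$. By the closed range theorem, it is enough to show
that this adjoint has range $Z^\sharp\cap W^{\perp\perp}$. Every element of
$Z^\sharp\cap W^{\perp\perp}$ is its own image.

Conversely, let $\zeta\in2\delta\BB_{W^{**}}$ have image $\xi$. By Goldstine's
theorem, some net $(z_\alpha)$ in $2\delta\BB_W$ converges weak$^*$ to $\zeta$.
By \eqref{e:ball}, there are $\omega_\alpha\in n\BB_{Z^*}$ with
$\Phi(z_\alpha,\omega_\alpha)\leq n$. Along a subnet, $\omega_\alpha$ converges
weak$^*$ to some $\omega$. Passing to the limit, we get
\[
\scal{\xi}{w'}+\scal{w}{\omega}-\scal{w}{w'}\leq n
\qquad\text{for all }(w,w')\in M.
\]
So $m(\xi,\omega)$ is finite. By \eqref{e:NI} and \eqref{e:shift}, $\xi$ is
bounded above on the subspace $W^\perp$. Therefore $\xi\in W^{\perp\perp}$.

(ii): By \eqref{e:ball} and Lemma~\ref{l:incl}(i),
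$U\subseteq\wD\subseteq\overline G$. Since $G\subseteq W$, the set $G\cap U$ is
dense in $U$. Let $(w,w_0')\in M$ with $w\in U$, and let $h\in\delta\BB_W$.
Choose $\omega\in n\BB_{Z^*}$ with $\Phi(w+h,\omega)\leq n$. Then
\[
\scal{h}{w_0'}\leq n-\scal{w}{\omega}\leq n(1+\delta).
\]
Hence $\|Rw_0'\|\leq n(1+\delta)/\delta$. By (i) and the open mapping theorem,
there is $w'\in Z'$ with $Rw'=Rw_0'$ and $\|w'\|\leq K$, where $K$ does not
depend on $(w,w_0')$. By \eqref{e:shift}, $m(w,w')=m(w,w_0')=0$. Thus
$(w,w')\in M$.
\end{proof}

\begin{theorem}\label{t:all}
Let $X$ be any Banach space, and let $A,B\colon X\To X^*$ be maximal monotone of
type (D), with representatives $F_1,F_2$. Then
\begin{equation}\label{e:all}
\ic\wG=\ic C_\sigma=\ic D=\ic\big[\dom F_A-\dom\widehat{F_B}\big],
\end{equation}
and this set is open in $\aff D$. Moreover, if $G\subseteq S\subseteq D$, then
$\ic S\subseteq\ic D$, with equality whenever $\ic D\subseteq S$.
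\end{theorem}

\begin{proof}
We claim that $\ic\wD$ is open in $\aff\wD$ and lies in $\wG\cap C_\sigma$. Let
$p\in\ic\wD$. Replacing $\gra A$ by $\gra A-p$ preserves type (D) and translates
$G$, $\wG$, $C_\sigma$ and $\wD$ by $-p$. So we may take $p=0$ and use $U$,
$\delta$ and $K$ from Lemma~\ref{l:key}. The inclusion $U\subseteq\wD$ gives the
openness.

Let $z\in U$. Choose $(w_k,w_k')\in M$ with $w_k\to z$ and $\|w_k'\|\leq K$, and
let $\omega$ be a weak$^*$ cluster point of $(w_k')$. For $(w,w')\in M$ we have
$\scal{w-w_k}{w'-w_k'}\geq0$, and in the limit $\scal{w-z}{w'-\omega}\geq0$.
By \eqref{e:NI}, we conclude that
\begin{equation}\label{e:Psi}
\Psi(z):=\menge{\omega\in K\BB_{Z^*}}{m(z,\omega)=0}\neq\varnothing
\qquad(z\in U).
\end{equation}
In particular, $0\in\wG$.

Next we choose $v_k\in G\cap U$ so that $s_k:=\sum_{j\leq k}2^{-j}v_j$ satisfies
$\|s_k\|<2^{-k-1}\delta$. This can be done inductively from $s_0=0$, by taking
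$v_{k+1}$ close to the point $-2^{k+1}s_k$ of $U$. By Lemma~\ref{l:key}(ii),
$(v_k)$ is the difference of a bounded sequence in $\gra A$ and a bounded
sequence in $\gra(-B)$. Thus $0=\sum_k2^{-k}v_k\in C_\sigma$, and the claim is
proved.

Let $G\subseteq S\subseteq\wD$. Lemma~\ref{l:incl}(ii) gives
$\ic S\subseteq\ic\wD$. Since $\ic\wD$ is open in $\aff\wD$, equality holds
whenever $\ic\wD\subseteq S$. By the claim and Lemma~\ref{l:incl}(i), this
applies to $S=\wG$, to $S=C_\sigma$, and to $S=D$ for every choice of
representatives. All the assertions follow.
\end{proof}

\begin{remark}
If $X$ is reflexive, then $\wG=G$, and Theorem~\ref{t:all} gives Yao's equalities
$\ic G=\ic C=\ic D$. In any Banach space it gives
$\ic C\subseteq\ic[\dom F_A-\dom\widehat{F_B}]$, so Z\u{a}linescu's implication
holds for operators of type (D). What remains to be decided in \eqref{e:Yao} is
the reverse inclusion.
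\end{remark}

We turn to spaces with Asplund dual. A \emph{slice} of a set is a nonempty
intersection of that set with an open half-space. A set is \emph{dentable} if it
has slices of arbitrarily small diameter.

\begin{fact}[Namioka and Phelps; Stegall]\label{f:asp}
\emph{(See \cite[Sections~2 and~5]{Phelps}.)}
For a Banach space $E$, each of the following is equivalent to $E$ being Asplund.
\begin{enumerate}
\item[\rm(a)] Every separable subspace of $E$ has separable dual.
\item[\rm(b)] Every nonempty bounded subset of $E^*$ has nonempty relatively
weak$^*$ open subsets of arbitrarily small diameter.
\item[\rm(c)] Every nonempty bounded closed convex subset of $E^*$ is dentable.
\end{enumerate}
\end{fact}

\begin{fact}[Huff and Morris; Bourgain and Stegall]\label{f:dent}
\emph{(See \cite{HM} and \cite[Theorem~3.5.5]{Bourgin}.)}
Let $L$ be a nonempty bounded closed convex subset of a Banach space $E$, and
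suppose that $L$ is not dentable.
\begin{enumerate}
\item[\rm(i)] There is $\varepsilon>0$ such that
$L=\overline{\conv}\big(L\setminus(N+2\varepsilon\BB_E)\big)$ for every finite
set $N\subseteq E$.
\item[\rm(ii)] If $E$ is separable, the functionals that attain their supremum on
$L$ form a meager subset of $E^*$.
\end{enumerate}
\end{fact}

\begin{fact}[Minimal usco maps]\label{f:usco}
\emph{(See \cite[Section~3.1]{Fabian}.)}
Let $\Psi$ be a set-valued map from a metric space $U$ to a compact Hausdorff
space, with closed graph and nonempty values. Then there is a map $\Psi_0$ with
$\varnothing\neq\Psi_0(z)\subseteq\Psi(z)$ for all $z\in U$, and with the
following property. If $U_1$ and $O$ are open and $\Psi_0(U_1)$ meets $O$, then
$\Psi_0(U_2)\subseteq O$ for some nonempty open set $U_2\subseteq U_1$.
\end{fact}

The next lemma may well be known. Its proof adapts the construction of
weak$^*$ basic sequences by Johnson and Rosenthal \cite{JR}.

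\begin{lemma}\label{l:quot}
Let $X$ be separable, and suppose that $X^*$ is not Asplund. Then there is a
bounded linear map from $X$ onto a Banach space that contains a nonempty bounded
closed convex set which is not dentable.
\end{lemma}

\begin{proof}
By Facts~\ref{f:asp} and~\ref{f:dent}(i), there are a nonempty bounded closed
convex set $L\subseteq X^{**}$ and $\varepsilon>0$ such that
\begin{equation}\label{e:far}
L=\overline{\conv}\menge{u\in L}{\dist(u,E)>\varepsilon}
\end{equation}
for every finite-dimensional subspace $E\subseteq X^{**}$. Indeed, take for $N$ a
finite $\varepsilon$-net of the set
$\menge{v\in E}{\dist(v,L)\leq\varepsilon}$.

Let $(x_n)_{n\geq1}$ be dense in $X$. We construct finite sets $T_n\subseteq L$,
finite-dimensional subspaces $E_n\subseteq X^{**}$, and finite-dimensional
subspaces $V_n\subseteq X^*$. Start with a singleton $T_0$ and $E_0:=\spa T_0$.
For $n\geq1$, make the following choices in order.
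\begin{enumerate}
\item[(a)] Choose $T_n$ with $\dist(v,E_{n-1})>\varepsilon$ for all $v\in T_n$,
and with $T_0\cup\dots\cup T_{n-1}\subseteq\conv T_n+n^{-1}\BB_{X^{**}}$.
This is possible by \eqref{e:far}.
\item[(b)] Choose $V_n\subseteq(E_{n-1})_\perp$ with $\|v|_{V_n}\|>\varepsilon$
for all $v\in T_n$. This is possible because $X^{**}/E_{n-1}$ is the dual of
$(E_{n-1})_\perp$.
\item[(c)] Choose $E_n\supseteq E_{n-1}\cup T_n\cup\{x_n\}$ so that every
functional of norm at most $1$ on $V_1+\dots+V_n$ is the restriction of an
element of $E_n\cap2\BB_X$. To do so, enclose the unit ball of
$(V_1+\dots+V_n)^*$ in a polytope whose vertices have norm less than $2$, and
lift the vertices to $2\BB_X$.
\end{enumerate}
Let $V$ be the closed span of the spaces $V_n$, let $r\colon X^{**}\to V^*$ be
the restriction map, and let $Y$ be the closure of $r(\bigcup_nE_n)$. Then
$r(X)\subseteq Y$. If $u\in E_n$ and $\|ru\|\leq1$, then (c) gives
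$x\in E_n\cap2\BB_X$ that agrees with $u$ on $V_1+\dots+V_n$. Both $x$ and $u$
vanish on $V_k$ for $k>n$, so $rx=ru$. Therefore
$\BB_Y\subseteq\overline{r(2\BB_X)}$, which implies $r(X)=Y$.

Consider a slice of the bounded set
$\overline{\conv}\,r(\bigcup_nT_n)\subseteq Y$. It contains $ru$ for some $k$ and
some $u\in T_k$. By (a), for large $n>k$ it also contains $rv$ for some
$v\in T_n$. Since $u$ vanishes on $V_n$, (b) gives $\|rv-ru\|>\varepsilon$. So
this set is not dentable.
\end{proof}

We can now prove our first main result. Its use of minimal usco maps follows the
standard proof of Kenderov's theorem on generic continuity of monotone operators;
see \cite[Section~7]{Phelps}.

\begin{theorem}\label{t:asp}
For a Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $X^*$ is an Asplund space.
\item[\rm(ii)] For all maximal monotone $A,B\colon X\To X^*$ of type (D), the set
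$G\cap\ic D$ is residual in $\ic D$.
\end{enumerate}
If they hold, then for all such $A,B$ and all representatives $F_1,F_2$,
\begin{equation}\label{e:mid}
\ic\big[\tfrac12G+\tfrac12G\big]=\ic\big[\conv(\gra A-\gra(-B))\big]
=\ic\big[\dom F_1-\dom\widehat{F_2}\big].
\end{equation}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): By the Banach category theorem, it suffices to show that
$G$ is residual near each point of $\ic D=\ic\wD$. As before, we translate that
point to $0$ and take $W$, $R$, $U$ and $K$ from Lemma~\ref{l:key}. Put
$Q:=R(Z')$. The map $\Psi$ in \eqref{e:Psi} has nonempty values, and its graph is
closed in $U\times(K\BB_{Z^*},\text{weak}^*)$. Take $\Psi_0$ as in
Fact~\ref{f:usco}.

Let $\varepsilon>0$, and let $U_1\subseteq U$ be open and nonempty. The second
coordinates of the elements of $\Psi_0(U_1)$ form a bounded subset of $X^{**}$.
By Facts~\ref{f:asp}(b) and~\ref{f:usco}, there are $y^{**}\in X^{**}$ and a
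nonempty open set $U_2\subseteq U_1$ with
\[
\Psi_0(U_2)\subseteq L:=K\BB_{X^*}\times(y^{**}+\varepsilon\BB_{X^{**}}).
\]
Choose $(w,w')\in M$ with $w\in U_2$. Given $h\in W$, take $t>0$ with
$w+th\in U_2$, and take $\omega\in\Psi_0(w+th)$. From $m(w+th,\omega)=0$ we get
\[
\scal{h}{w'}\leq\scal{h}{\omega}\leq\max_{\nu\in L}\scal{h}{\nu}.
\]
Since $R(L)$ is convex and weak$^*$ compact, it follows that $Rw'\in R(L)$. Any
two elements of $L$ differ by an element of $Z'$ plus a vector of norm at most
$2\varepsilon$. As $Rw'\in Q$, we obtain
\begin{equation}\label{e:near}
\dist(R\omega,Q)\leq2\varepsilon\qquad\text{for all }\omega\in\Psi_0(z)
\end{equation}
whenever $z\in U_2$. Thus, for each $\varepsilon>0$, \eqref{e:near} holds for all
$z$ in a dense open subset of $U$.

By Lemma~\ref{l:key}(i), $Q$ is closed. Hence $R(\Psi_0(z))\subseteq Q$ for all
$z$ in a residual subset of $U$. For such $z$, choose $\omega\in\Psi_0(z)$ and
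$z'\in Z'$ with $Rz'=R\omega$. By \eqref{e:shift}, $m(z,z')=m(z,\omega)=0$. So
$z\in G$ by \eqref{e:zero}.

(ii)$\Rightarrow$(i): Suppose that $X^*$ is not Asplund. Then it has a separable
subspace with nonseparable dual. Choose a closed separable subspace
$X_0\subseteq X$ that norms this subspace isometrically. The subspace then embeds
in $X_0^*$, so $X_0^*$ is not Asplund. Lemma~\ref{l:quot} yields a bounded linear
surjection $q\colon X_0\to Y$ and a nonempty bounded closed convex set
$L\subseteq Y$ that is not dentable.

Let $g$ be the indicator function of $q^{-1}(L)$, regarded as a subset of $X$.
Let $V:=(\ker q)^\perp\subseteq X^*$. The formula $x^*|_{X_0}=(\pi x^*)\circ q$
defines a bounded linear surjection $\pi\colon V\to Y^*$. We have $\dom g^*=V$,
and $x^*\in\ran\partial g$ if and only if $x^*\in V$ and $\pi x^*$ attains its
supremum on $L$. Since $\pi$ is continuous and open, Fact~\ref{f:dent}(ii) shows
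that $\ran\partial g$ is meager in $V$. For the pair in \eqref{e:test}, the set
$G$ is therefore meager in the Banach space $\ic D=X\times V$. So (ii) fails.

Finally, assume (ii) and let $p\in\ic D$. The sets $G$ and $2p-G$ are both
residual in a small ball of $\aff D$ centered at $p$, so they meet. Hence
$\ic D\subseteq\frac12G+\frac12G\subseteq C$, and Theorem~\ref{t:all} gives
\eqref{e:mid}.
\end{proof}

\begin{remark}
Theorem~\ref{t:asp} applies to every space with separable bidual, for instance to
James' space. We have shown that (i) is necessary for the residuality in (ii). We
do not claim that it is necessary for \eqref{e:mid}.
\end{remark}

We now study \eqref{e:Yao} with no assumption on the geometry of $X$. In what
follows, $\kappa$ is an infinite cardinal.

\begin{definition}[$\kappa$-Suslin sets]
A set $S\subseteq\ell^1$ is \emph{$\kappa$-Suslin} if $S=\varphi(P)$ for some
complete metric space $P$ of density at most $\kappa$ and some continuous map
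$\varphi\colon P\to\ell^1$.
\end{definition}

Let $\mathcal T$ be the tree of finite sequences of ordinals less than $\kappa$;
it has cardinality $\kappa$. For $t\in\mathcal T$, we write $|t|$ for its length,
$t\alpha$ for its immediate successors, and $t^-$ for its predecessor. Every
nonempty space $P$ as above has a \emph{scheme}, by which we mean a family
$(P_t)_{t\in\mathcal T}$ of nonempty closed sets with
\[
P_\varnothing=P,\qquad P_t=\bigcup_{\alpha<\kappa}P_{t\alpha},\qquad
\operatorname{diam}P_t\leq1/|t|\quad(t\neq\varnothing).
\]
Indeed, we can cover each $P_t$ by at most $\kappa$ small closed balls of $P_t$,
allowing repetitions. Given an open cover of $P$ for each $n\geq1$, we can also
arrange that every $P_t$ with $|t|=n$ lies in a member of the $n$th cover. For
each branch $f\in\kappa^{\NN}$, the set $\bigcap_nP_{f|n}$ is a singleton, and
every point of $P$ arises in this way.

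Let $\covM$ be the least number of nowhere dense sets needed to cover $\RR$. The
same number results if $\RR$ is replaced by any nonempty perfect Polish space,
such as $\ell^1$. It satisfies $\aleph_1\leq\covM\leq\mathfrak c$, and Martin's
axiom implies $\covM=\mathfrak c$ (see \cite{BJ}). The next proof is the
classical argument of Nikod\'ym and Marczewski for the Baire property of analytic
sets (see \cite[Section~29]{Kechris}), with $\kappa$ in place of $\aleph_0$.

\begin{lemma}\label{l:cov}
If $\kappa<\covM$, then every convex absorbing $\kappa$-Suslin subset of $\ell^1$
is a neighborhood of $0$.
\end{lemma}

\begin{proof}
Let $S=\varphi(P)$ be such a set, and let $(P_t)$ be a scheme. Call a subset of
$\ell^1$ \emph{small} if it is covered by $\kappa$ nowhere dense sets. A union of
$\kappa$ small sets is small, while $\ell^1$ is not. Hence $S$ is not small, and
neither is any nonempty open set.

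Let $E_t$ be the set of points that have no neighborhood whose intersection with
$\varphi(P_t)$ is small. It is a closed subset of $\overline{\varphi(P_t)}$. The
set $\varphi(P_t)\setminus E_t$ is small, because $\ell^1$ has a countable base.
If an open set $O$ meets $E_t$, then $O\cap\varphi(P_{t\alpha})$ is not small for
some $\alpha$. For this $\alpha$ the set $O\cap E_{t\alpha}$ is not small, so $O$
meets $\inte E_{t\alpha}$. Consequently the closed set
\[
N_t:=E_t\setminus\bigcup_{\alpha<\kappa}\inte E_{t\alpha}
\]
is nowhere dense.

If $h\in E_\varnothing\setminus\bigcup_tN_t$, then there is a branch $f$ with
$h\in E_{f|n}\subseteq\overline{\varphi(P_{f|n})}$ for all $n$. By continuity,
$h$ is the image of the point of $\bigcap_nP_{f|n}$. Thus
$E_\varnothing\setminus S$ is small. The closed set $E_\varnothing$ is not small,
so it contains a nonempty open set $O$. For $h\in O$, the open set
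$O\cap(2h-O)$ is nonempty, and hence it meets $S\cap(2h-S)$. By convexity,
$h\in S$. So $S$ has interior points. Being convex and absorbing, it is a
neighborhood of $0$.
\end{proof}

Our second main result identifies the densities for which \eqref{e:Yao} always
holds.

\begin{theorem}\label{t:dens}
For an infinite cardinal $\kappa$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The implication \eqref{e:Yao} holds for every Banach space $X$ with
$\dens X\leq\kappa$, all maximal monotone $A,B\colon X\To X^*$ of type (D), and
all their representatives.
\item[\rm(ii)] The implication \eqref{e:Yao} holds when
$X=c_0\times\ell^2(\kappa)$, $B=0$, and $A$ is the subdifferential of any proper
lower semicontinuous convex function.
\item[\rm(iii)] Every convex absorbing $\kappa$-Suslin subset of $\ell^1$ is a
neighborhood of $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): The space $c_0\times\ell^2(\kappa)$ has density $\kappa$.

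(iii)$\Rightarrow$(i): Let $c\in\ic C$, and let $W$ be the Banach space
$\aff C-c$. We claim that $C-c$ is a neighborhood of $0$ in $W$. If it is not,
there are $z_k\in\BB_W$ with $z_k/k\notin C-c$. Define $T\colon\ell^1\to W$ by
$Th:=\sum_kh_kz_k$. Then $S:=T^{-1}(C-c)$ is convex and absorbing, and it is not
a neighborhood of $0$.

We show that $S$ is $\kappa$-Suslin, contrary to (iii). Let $\Delta_n$ be the
standard simplex in $\RR^n$. Let $P^n$ be the set of all
$(h,(\lambda_i),(a_i),(b_i))\in\ell^1\times\Delta_n\times X^n\times X^n$ for
which there exist $a_i^*\in Aa_i\cap n\BB_{X^*}$ and
$b_i^*\in Bb_i\cap n\BB_{X^*}$ with
\[
c+Th=\sum_{i=1}^n\lambda_i(a_i-b_i,\,a_i^*+b_i^*).
\]
The ball $n\BB_{X^*}$ is weak$^*$ compact, and a maximal monotone graph contains
the norm$\times$weak$^*$ limits of its bounded nets. Hence $P^n$ is closed, so it
is a complete metric space of density at most $\kappa$. The set $S$ is the image
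of the disjoint union of the spaces $P^n$ under the projection to $\ell^1$. This
proves the claim.

The convex set $C$ thus has nonempty interior in $\aff C$, and this interior
coincides with that of $\overline C$. By Lemma~\ref{l:incl},
$D\subseteq\overline C$ and $\aff D=\aff C$. By Theorem~\ref{t:all}, $\ic D$ is
open in $\aff D$. Therefore $\ic D\subseteq C$, and the same theorem gives
$\ic C=\ic D$.

(ii)$\Rightarrow$(iii): Suppose that $S\subseteq\ell^1$ is convex, absorbing and
$\kappa$-Suslin, but is not a neighborhood of $0$. We construct a counterexample
to (ii) in three steps.

\emph{Step 1: Preparation of $S$.}
The Minkowski functional of $S$ is finite, sublinear and discontinuous, so it is
not lower semicontinuous. It is the supremum of the linear functionals below it.
One of these, say $\lambda$, must therefore be discontinuous, and $\lambda\leq1$
on $S$.

Since $\ker\lambda$ is dense, we can choose $u_k\in\ker\lambda$ within $1/2$ of
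the $k$th unit vector. Then $Jh:=\sum_kh_ku_k$ defines an automorphism of
$\ell^1$. Put $\eta_n:=128^{-n-2}$ for $n\geq0$. Replace $\lambda$ by
$\lambda\circ J$, and replace $S$ by $J^{-1}(S)\cap\eta_0\BB_{\ell^1}$. The new
set $S$ is still convex, absorbing and $\kappa$-Suslin, and
\begin{equation}\label{e:lambda}
\lambda\neq0,\qquad\lambda=0\ \text{on }c_{00},\qquad\lambda\leq1\ \text{on }S.
\end{equation}
Write $S=\varphi(P)$. As $c_{00}$ is dense in $\ell^1$, there are a scheme
$(P_t)$ and vectors $h_t\in c_{00}$ with $h_\varnothing=0$ and
$\varphi(P_t)\subseteq h_t+\eta_{|t|}\BB_{\ell^1}$. Then
\begin{equation}\label{e:incr}
\|h_t-h_{t^-}\|\leq2\eta_{n-1}<\tfrac1{16}\,128^{-n}\qquad(|t|=n\geq1).
\end{equation}
For each branch $f$ the limit $h_f:=\lim_nh_{f|n}$ exists, and
$S=\menge{h_f}{f\in\kappa^{\NN}}$.

\emph{Step 2: A convex function.}
Let $H:=\ell^2(\mathcal T)\cong\ell^2(\kappa)$, with orthonormal basis $(e_t)$,
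and let $X:=c_0\times H$. Thus $X^*=\ell^1\times H$. For $|t|=n\geq1$, put
\[
p_t:=\sum_{k=1}^n8^{-k}e_{t|k},\qquad K_t:=p_t+\tfrac12\,8^{-n}\BB_H .
\]
For distinct nodes of length $n$, the centers $p_t$ are at distance at least
$\sqrt2\,8^{-n}$, so the balls $K_t$ are disjoint. Moreover,
\begin{equation}\label{e:nest}
K_{t\alpha}\subseteq p_t+\tfrac14\,8^{-n}\BB_H\subseteq K_t
\subseteq\tfrac12\BB_H .
\end{equation}
Hence, for $y\in H$, the nodes $t$ with $y\in K_t$ are either finite in number or
are exactly the nodes $f|n$, $n\geq1$, of one branch $f$. For $|t|=n\geq1$ and
$(x,y)\in X$, define
\[
d_t(x,y):=2^{-n}\big(\tfrac18\,64^{-n}-\|y-p_t\|^2\big)+\scal{x}{h_t-h_{t^-}}.
\]
If $\|x\|\leq1$, then \eqref{e:incr} and \eqref{e:nest} give
$d_t(x,y)\leq128^{-n}$ and
\begin{equation}\label{e:sign}
d_t(x,y)<0\ \text{ if }y\notin K_t,\qquad
d_t(x,y)>0\ \text{ if }y\in K_{t\alpha}\text{ for some }\alpha.
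\end{equation}
Let $\iota$ be the indicator function of $\BB_{c_0}$, and set
\[
g(x,y):=\iota(x)+\sum_{n=1}^\infty
\max\Big\{2^{-n}\|y\|^2,\ \sup_{|t|=n}\big(2^{-n}\|y\|^2+d_t(x,y)\big)\Big\}.
\]
Each function under the supremum is continuous and affine. So every summand is
nonnegative, convex and lower semicontinuous, and the same is true of $g$.
By \eqref{e:sign},
\begin{equation}\label{e:g}
g(x,y)=\iota(x)+\|y\|^2+\sum_{t\colon y\in K_t}\max\{0,d_t(x,y)\}.
\end{equation}
In particular, $\dom g=\BB_{c_0}\times H$. Since $g(x,y)\geq\iota(x)+\|y\|^2$, we
also have $\dom g^*=X^*$.

\emph{Step 3: The range of $\partial g$.}
Let $(h,v)\in\partial g(x,y)$. Then $h$ is a subgradient of $g(\cdot,y)$ at $x$.
Note that $\partial\iota(x)\subseteq c_{00}$.

Case 1: $y$ belongs to finitely many of the balls $K_t$. By \eqref{e:g},
$g(\cdot,y)$ is the sum of $\iota$ and a continuous convex function of finitely
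many coordinates. The sum rule gives $h\in c_{00}$.

Case 2: $y\in\bigcap_nK_{f|n}$ for a branch $f$. By \eqref{e:sign} and
\eqref{e:g}, $g(\cdot,y)$ differs from $\iota+\scal{\cdot}{h_f}$ by a constant.
Thus $h\in h_f+c_{00}$, and $h=h_f$ if $x=0$.

In both cases $\lambda(h)\leq1$, by \eqref{e:lambda}.

For each branch $f$, the point $y_f:=\lim_np_{f|n}$ falls under Case~2. Since
$(0,y_f)\in\inte\dom g$, the function $g$ has a subgradient there. Hence
$(h_f,v_f)\in\ran\partial g$ for some $v_f\in H$. Next, if $\|y\|\geq1$, then
$g(0,y)=\|y\|^2$, and so $(0,2y)\in\partial g(0,y)$. Thus $\conv\ran\partial g$
contains $\{0\}\times H$. Taking midpoints with the points $(h_f,v_f)$, we arrive
at
\[
\tfrac12S\times H\subseteq\conv\ran\partial g\subseteq\{\lambda\leq1\}\times H .
\]
Now take $A=\partial g$ and $B=0$. By \eqref{e:test}, $C$ is an absorbing proper
subset of $X\times X^*$, whereas $D=X\times X^*$. Therefore $0\in\ic C$ and
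$\ic C\neq\ic D$. So (ii) fails.
\end{proof}

\begin{corollary}\label{c:dens}
The following hold.
\begin{enumerate}
\item[\rm(i)] Let $X$ be a separable Banach space or, more generally, let
$\dens X<\covM$. Let $A,B\colon X\To X^*$ be maximal monotone of type (D), with
representatives $F_1,F_2$. If $\ic[\conv(\gra A-\gra(-B))]\neq\varnothing$, then
\[
\ic\big[\conv(\gra A-\gra(-B))\big]=\ic\big[\dom F_1-\dom\widehat{F_2}\big]
=\ic\big[\dom F_A-\dom\widehat{F_B}\big].
\]
\item[\rm(ii)] The implication \eqref{e:Yao} fails for a pair of subdifferentials
on $c_0\times\ell^2(\mathfrak c)$, the product of a separable space and a Hilbert
space. In particular, under Martin's axiom the bound on the density in {\rm(i)}
is optimal.
\item[\rm(iii)] If ZFC is consistent, it neither proves nor refutes that
\eqref{e:Yao} holds for all pairs of operators of type (D) on all Banach spaces
of density $\aleph_1$.
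\end{enumerate}
\end{corollary}

\begin{proof}
(i): Combine Lemma~\ref{l:cov}, Theorem~\ref{t:dens} and \eqref{e:all}.

(ii): Every subset of $\ell^1$ is $\mathfrak c$-Suslin, being a continuous image
of itself with the discrete metric. If $\lambda$ is a discontinuous linear
functional on $\ell^1$, then $\{\lambda\leq1\}$ is convex and absorbing, and it
is not a neighborhood of $0$. Apply Theorem~\ref{t:dens} with
$\kappa=\mathfrak c$.

(iii): By (ii), the assertion is false under the continuum hypothesis. By (i), it
is true under Martin's axiom together with $\mathfrak c>\aleph_1$. Each of these
assumptions is consistent relative to ZFC (see \cite{BJ}).
\end{proof}

\end{document}
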